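# DERIVATIVES OF SPECTRAL FUNCTIONS OF NON-HERMITIAN MATRICES

Claude

*Autonomous unpublished manuscript*

Let $F(X)=f(\lambda(X))$ be a symmetric function of the eigenvalues of a real or complex square matrix. For every $f$ and at every $X$ we characterize the differentiability of $F$, its Taylor expansions of any order, and its regular subgradients. The Jordan form enters these criteria through a list of integer weights. We also determine when $F$ is locally Lipschitz, and find its generalized gradient in that case. We then consider the typically non-Lipschitz functions $h(\operatorname{Re}\lambda(X))$. Here $h$ is finite, symmetric and convex, and satisfies a local condition which holds if $h$ is polyhedral, or $C^2$ with positive definite Hessian, or a sum of two such functions. We compute the Clarke generalized gradient at every real or complex matrix, and the limiting subdifferential at every complex matrix. Unlike their Hermitian counterparts, these first-order formulae involve the curvature of $h$.

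## 1. Introduction and notation.

Stability problems in control and dynamics lead to the optimization of functions of the eigenvalues of a matrix with no symmetry. Optimization tends to make eigenvalues coalesce, and Jordan blocks then appear. Our aim is a calculus for such functions that is valid for every Jordan structure.

For Hermitian matrices, Lewis (1996) showed that $f\circ\lambda$ is differentiable exactly when $f$ is, and expressed its Clarke generalized gradient through that of $f$. This principle extends to limiting subgradients (Lewis 1999), second derivatives (Lewis and Sendov 2001) and abstract spectral decompositions (Bùi, Bùi and Clason 2025). In all these settings the eigenvalue map is Lipschitz.

For general matrices the basic reference is Burke and Overton (2001). They found necessary conditions on the subgradients of any spectral function of a complex matrix. For the spectral abscissa they computed the regular subgradients everywhere, and the limiting subgradients when the active eigenvalues are all nonderogatory or all semisimple. Grundel and Overton (2014) treated the simplest remaining case. Burke and Eaton (2015) extended the regular and nonderogatory results to a class of spectral max functions.

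Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We identify $\mathbb F^{n\times n}$ with its dual through $\langle Z,H\rangle=\operatorname{Re}\operatorname{tr}ZH$, so our gradients are the adjoints of the customary ones. A matrix $Z$ is a *regular subgradient* of $F$ at $X$, written $Z\in\hat\partial F(X)$, if
$$F(X+H)\ge F(X)+\langle Z,H\rangle+o(\|H\|).$$
For continuous $F$, consider sequences $Y_k\to X$, $Z_k\in\hat\partial F(Y_k)$ and $t_k\downarrow0$. The limits of $Z_k$ form the *limiting subdifferential* $\partial F(X)$, and those of $t_kZ_k$ form the *horizon subdifferential* $\partial^\infty F(X)$. The *Clarke generalized gradient* $\bar\partial F(X)$ is the closed convex hull of $\partial F(X)+\partial^\infty F(X)$. See Rockafellar (1981) and Rockafellar and Wets (1998).

Fix $X$, and list its eigenvalues as a vector $\lambda=\lambda(X)$. Let $\mu$ be an eigenvalue of multiplicity $d$, with Jordan blocks of sizes $p_1\ge\dots\ge p_\ell$. For $1\le j\le d$ define the *weight*
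$$w_{\mu j}=\min\{a\mid p_1+\dots+p_a\ge j\}.$$
For $\nu\in\mathbb C^n$ near $\lambda$, define coefficients $c(\nu)=(c_{\mu j})$ and a gauge $\rho_X$ by
$$\prod_{i:\,\lambda_i=\mu}\bigl(t-(\nu_i-\mu)\bigr)=t^d-\sum_{j=1}^dc_{\mu j}t^{d-j},\qquad \rho_X(\nu)=\max_{\mu,j}|c_{\mu j}|^{1/w_{\mu j}}.$$
When $\mathbb F=\mathbb R$, the list $\nu$ is always required to be closed under conjugation. We say $F$ has a *Taylor expansion of order $k$* at $X$ if $F(X+H)$ is a real polynomial in $\operatorname{Re}H$ and $\operatorname{Im}H$, up to $o(\|H\|^k)$.

**THEOREM 1.1.** *Let $f:\mathbb C^n\to(-\infty,+\infty]$ be symmetric and finite at $\lambda$, and let $F=f\circ\lambda$ on $\mathbb F^{n\times n}$.*

(a) *A matrix $Z$ lies in $\hat\partial F(X)$ if and only if $Z=Q'(X)$ for some $Q\in\mathbb F[t]$ satisfying*
$$f(\nu)-f(\lambda)\ge\operatorname{Re}\sum_i\bigl(Q(\nu_i)-Q(\lambda_i)\bigr)+o(\rho_X(\nu))\quad\text{as }\nu\to\lambda.\tag{1.2}$$
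*The function $F$ is differentiable at $X$ with gradient $Z$ if and only if the same holds with equality.*

(b) *The function $F$ has a Taylor expansion of order $k$ at $X$ if and only if $f(\nu)=G(c(\nu))+o(\rho_X(\nu)^k)$ for a real polynomial $G$ in $\operatorname{Re}c$ and $\operatorname{Im}c$.*

Regularity throughout a neighbourhood, by contrast, does not depend on the Jordan form. Write $F=g\circ s$, where $s(Y)=(j^{-1}\operatorname{tr}Y^j)_{j=1}^n$, and pair vectors in $\mathbb F^n$ by $\operatorname{Re}\sum a_jb_j$.

**THEOREM 1.3.** *The function $F$ is Lipschitz (or $C^k$, or real analytic) near $X$ if and only if $g$ is so near $s(X)$. In the Lipschitz case*
$$\bar\partial F(X)=\{a_1I+a_2X+\dots+a_nX^{n-1}\mid a\in\bar\partial g(s(X))\},$$
*and likewise with $\partial$ in place of $\bar\partial$.*

Many functions of interest fail this test. For our remaining results let $h:\mathbb R^n\to\mathbb R$ be symmetric and convex, and put
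$$F(Y)=h(\operatorname{Re}\lambda(Y)),\qquad x=\operatorname{Re}\lambda(X).$$
A *tie* is a maximal set $T$ of at least two indices on which $x$ is constant. Its *curvature* $\kappa_T\in[0,\infty]$ is the infimum of the $\kappa\geq0$ such that, for all $y$ near $x$,
$$|\gamma_i-\gamma_j|\le\kappa|y_i-y_j|\qquad(i,j\in T,\ \gamma\in\partial h(y)).\tag{1.4}$$
We call the tie

- *flat* if (1.4) holds near $x$ with $\kappa=0$;
- *sharp* if some member of $\partial h(x)$ is nonconstant on $T$, so that $\kappa_T=\infty$;
- *round* if $\kappa_T>0$ and, for each $\kappa<\kappa_T$, the reverse of (1.4) holds near $x$.

We call $h$ *admissible* at $x$ if every tie is of one of these kinds. A polyhedral $h$ has only flat and sharp ties, since $\partial h(y)\subset\partial h(x)$ near $x$. If $h$ is $C^2$ with positive definite Hessian, every tie is round, with $\kappa_T=h''_{ii}(x)-h''_{ij}(x)$ for distinct $i,j\in T$. (Integrate the Hessian along the segment that exchanges $y_i$ and $y_j$.) A sum of two such functions is also admissible everywhere.

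Let $D_\kappa$ be the closed disc with diameter $[0,\kappa]$, and let $D_\infty$ be the closed right half-plane together with $\infty$. We read $B-\infty A$ as $A$.

If $Z$ commutes with $X$, then $\mathbb C^n$ splits into *joint root spaces*. On each of them $X=\mu I+A$ and $Z=\gamma I+B$, with $A$ and $B$ nilpotent, and different spaces have different pairs $(\mu,\gamma)$. The vector $\gamma(Z)$ lists the eigenvalues of $Z$ paired in this way with $\lambda_1,\dots,\lambda_n$.

**THEOREM 1.5.** *Let $h$ be finite, symmetric and convex. Every $Z\in\partial F(X)$ satisfies the following conditions.*

(i) *$ZX=XZ$ and $\gamma(Z)\in\partial h(x)$.*

(ii) *On each joint root space of dimension $d\ge2$, belonging to a tie $T$, we have $B=0$ if $T$ is flat, and otherwise*
$$(B-\theta A)^{\lceil d/2\rceil}=0\quad\text{for some }\theta\in D_{\kappa_T}.$$

*If $h$ is admissible at $x$ and $\mathbb F=\mathbb C$, these conditions are also sufficient. If $h$ is admissible at $x$ and $\mathbb F=\mathbb R$, they are sufficient provided the real eigenvalues of $X$ are nonderogatory. The same statements hold for $\partial^\infty F(X)$, with $\gamma(Z)=0$ in* (i), *and with $\theta=0$ in* (ii) *whenever $\kappa_T<\infty$.*

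The Clarke generalized gradient has a simpler form, with no restriction on real matrices. Let $Z$ commute with $X$, and write both in a Jordan basis of $X$. The diagonal block of $Z$ corresponding to a Jordan block $\mu I+N$ has the form $zI+\theta N+\cdots$, and we call $\theta$ its *slope*. Let $\operatorname{avg}Z$ be the diagonal of $Z$, averaged over blocks having the same eigenvalue and size. The largest block of a multiple eigenvalue is *dominant* if
$$\ell=1,\qquad\text{or}\qquad p_1>\tfrac d2+1,\qquad\text{or}\qquad p_1=\tfrac d2+1\ \text{ and }\ p_2-p_\ell\ge2.$$

**THEOREM 1.6.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $h$ be finite, symmetric, convex and admissible at $x$. A matrix $Z\in\mathbb F^{n\times n}$ lies in $\bar\partial F(X)$ if and only if*
$$ZX=XZ,\qquad\operatorname{avg}Z\in\partial h(x),$$
*and the following hold for each multiple eigenvalue $\mu$, belonging to a tie $T$.*

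(i) *If $T$ is flat, or if $\kappa_T<\infty$ and $\mu$ is a semisimple double eigenvalue, then $Z$ is scalar on the root space of $\mu$.*

(ii) *If $\mu$ has a dominant block, the slope of $Z$ on that block lies in $D_{\kappa_T}$.*

Theorems 1.1 and 1.3 follow from the fact that $\rho_X(\nu)$ measures the distance from $X$ to the matrices with spectrum $\nu$. Theorem 1.5 rests on a result about limits of normals to nilpotent similarity classes (Theorem 3.2), which extends a theorem of Briançon and Baranovsky. Our last example shows that the restriction on real matrices in Theorem 1.5 cannot be dropped. We do not determine the limiting subdifferential in that remaining case, nor for non-Lipschitz functions outside the admissible class.

## 2. The differentiable and locally Lipschitz cases.

Write $N_p$ for the upper triangular nilpotent Jordan block of size $p$. On the root space of $\mu$ we have $X=\mu I+A$, with $A=N_{p_1}\oplus\dots\oplus N_{p_\ell}$. When $\mathbb F=\mathbb R$ we use real bases for real eigenvalues. We also adopt the convention that *every construction at a nonreal eigenvalue is accompanied by its conjugate*.

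Put a real number $r$ in each vacant superdiagonal position of $A$, and add a vector $(u_{\mu j})_j$ to the first column. Doing this for every $\mu$ gives a matrix $Y(r,u)$, affine in $(r,u)$, with $Y(0,0)=X$. It is nonderogatory for small $(r,u)$ with $r\ne0$. Index $j$ lies in block number $w_{\mu j}$, so expanding the determinant along the first column shows that its eigenvalues satisfy
$$c_{\mu j}=r^{w_{\mu j}-1}u_{\mu j}.\tag{2.1}$$
Related slices appear in the invariant theory of centralizers (Brown and Brundan 2009). Part (a) below is the Newton diagram estimate of Lidskii's perturbation theory (see Moro, Burke and Overton 1997).

**LEMMA 2.2.** *There is a constant $K$ with the following properties.*

(a) *The eigenvalues $\nu$ of any $Y$ near $X$, suitably ordered, satisfy $\rho_X(\nu)\le K\|Y-X\|$.*

(b) *Each $\nu$ near $\lambda$ is the spectrum of some $Y(r,u)$ with $|r|+\|u\|\le K\rho_X(\nu)$.*

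PROOF. Riesz projections give a similarity, analytic in $Y$, which makes $Y$ block-diagonal with blocks $\mu I+A+H$, where $H=O(\|Y-X\|)$. In particular $c$ is analytic in $Y$. Up to sign, $c_{\mu j}$ is the sum of the principal minors of $A+H$ of order $j$.

Each term in such a minor is a product along disjoint cycles covering $j$ indices, and each cycle of a nonzero term uses an entry of $H$. If the term has $a$ factors from $H$, deleting them leaves $a$ disjoint paths, each inside a Jordan block. Hence $j\le p_1+\dots+p_a$, so $a\ge w_{\mu j}$. This proves (a).

For (b), take $r=\rho_X(\nu)$ in (2.1), so that $|u_{\mu j}|\le r$. □

PROOF OF THEOREM 1.1. We first show that every $Z\in\hat\partial F(X)$ is a polynomial in $X$. For $\mathbb F=\mathbb C$ this is due to Burke and Overton (2001).

Certainly $Z$ annihilates the tangent of any smooth isospectral curve through $X$. The curves $e^{tW}Xe^{-tW}$ give $ZX=XZ$. Decompose $\mathbb F^n$ into cyclic subspaces for $X$. Changing one off-diagonal block of $X$ preserves its spectrum, so $Z$ is block-diagonal.

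Suppose $W$ commutes with $X$ and has just one nonzero block, off the diagonal. Then $(I+W)Z(I-W)=Z+WZ-ZW$ is also a regular subgradient, hence block-diagonal, so $WZ=ZW$. The diagonal blocks of matrices commuting with $X$ are polynomials in those of $X$. Thus $Z$ commutes with the whole commutant of $X$, and so lies in $\mathbb F[X]$.

The spectral function $\operatorname{Re}\operatorname{tr}Q(Y)$ has gradient $Q'(X)$ at $X$. Subtracting it reduces (a) to the case $Q=0$, which is immediate from Lemma 2.2.

Sufficiency in (b) follows from Lemma 2.2(a) and the analyticity of $c$. Conversely, suppose $F$ has an expansion of order $k$. Then $F(Y(r,u))$ has a unique Taylor polynomial $\tau(r,u)$ of degree at most $k$. By (2.1), the linear substitution
$$r\mapsto2r,\qquad u_{\mu j}\mapsto2^{1-w_{\mu j}}u_{\mu j}$$
preserves $F(Y(r,u))$. It therefore preserves $\tau$, and hence each monomial of $\tau$ in $r$ and the real coordinates of $u$. An invariant monomial is a product of real and imaginary parts of the numbers $r^{w_{\mu j}-1}u_{\mu j}$. Thus $\tau=G(c)$ for a polynomial $G$, and Lemma 2.2(b) gives the required error term. □

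PROOF OF THEOREM 1.3. Each property passes from $g$ to $g\circ s$. Conversely, every neighbourhood of $X$ contains a nonderogatory matrix $Y=Y(r,0)$ with $s(Y)=s(X)$. Since $I,Y,\dots,Y^{n-1}$ are independent, $s$ has a local analytic right inverse through $Y$. So each property passes from $F$ to $g$.

For $\partial$, the inclusion "$\subset$" is the chain rule (Rockafellar and Wets 1998, Theorem 10.6). Conversely, let $a^k\in\hat\partial g(s^k)$ with $(s^k,a^k)\to(s(X),a)$. Lemma 2.2(b) provides $Y_k\to X$ with $s(Y_k)=s^k$. Then $\sum_ja_j^kY_k^{j-1}\in\hat\partial F(Y_k)$, and we pass to the limit. Taking convex hulls gives the formula for $\bar\partial$. □

As an example, let $X$ be nilpotent and $\alpha>0$. Theorem 1.1 shows that $|c_{0j}|^\alpha$ is differentiable at $X$ exactly when $\alpha w_{0j}>1$. Hence the class of spectral functions differentiable at $X$ determines all the weights, and so the Jordan form.

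## 3. Commuting nilpotent pairs.

In this section matrices are complex and $d\times d$, and $m=\lceil d/2\rceil$. We use standard dimension theory, and the fact that a constructible set has the same closure in the Zariski and Euclidean topologies. Our starting point is the following known result.

**THEOREM 3.1** (Baranovsky 2001, building on Briançon 1977). *Every pair of commuting nilpotent matrices is a limit of pairs $(N,Nq(N))$, where $N$ is similar to $N_d$ and $q$ is a polynomial.*

The *type* of a nilpotent matrix is the partition of $d$ formed by its block sizes. Write $R\le P$ for the dominance order, which is the closure order of nilpotent similarity classes. If $R\le P$ then $R$ has at least as many parts as $P$. Moreover $P$ is reached from $R$ by moves that replace two parts $p\ge p'$ by $p+1$ and $p'-1$.

**THEOREM 3.2.** *Suppose $A$ and $B$ are commuting nilpotent matrices and the type of $B$ is at most $P$. Then $(A,B)$ is a limit of commuting pairs whose second member is nilpotent of type $P$.*

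The first members of these pairs need not be nilpotent. We begin with some notation.

Let $P=(p_1,\dots,p_\ell)$. The commuting pairs with $B$ nilpotent of type $P$ form a vector bundle over a similarity class. Its closure $\Lambda_P$ is irreducible of dimension $d^2$. Let $\mathscr S_P$ and $\mathscr Z_P$ be the subsets of the bundle and of $\Lambda_P$, respectively, on which $A$ is nilpotent. Modulo its radical, the commutant of $B$ is a product of full matrix algebras whose orders sum to $\ell$. Hence $\mathscr S_P$ is irreducible of dimension $d^2-\ell$.

Let $\tilde\Lambda_P$ be the closure of the set of triples $(A,B,\xi)$, with $\xi\in\mathbb C^\ell$, for which $(A,B)$ is similar to a pair
$$\bigoplus_a\bigl(\xi_aI+N_{p_a}q_a(N_{p_a}),\ N_{p_a}\bigr).$$
This variety is irreducible, and $\det(tI-A)=\prod(t-\xi_a)^{p_a}$ on it. Its projection to $\Lambda_P$ is therefore proper with finite fibres. The image contains the dense part of the bundle where $A$ has $\ell$ distinct eigenvalues, so the projection is onto.

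The set $\mathscr Z_P$ is the image of the fibre $\xi=0$, so its components have dimension at least $d^2-\ell$. On the other hand $\mathscr Z_P\subset\bigcup_{R\le P}\mathscr S_R$. We conclude:

(3.3) *Each component of $\mathscr Z_P$ is the closure of some $\mathscr S_R$, where $R\le P$ has exactly $\ell$ parts.*

The next proof removes columns from a partition, in the spirit of Kraft and Procesi (1981).

**LEMMA 3.4.** *If $p_1\ge p_2\ge1$, then $\mathscr Z_{(p_1,p_2)}\subset\Lambda_{(p_1+1,p_2-1)}$.*

PROOF. Put $b=p_2-1$. By (3.3) it suffices to treat $(A,B)\in\mathscr S_{(r_1,r_2)}$, where $r_1\ge r_2>b$. Let $M$ be the free module over $\mathbb C[z]/(z^d)$ with basis $e_1,e_2$. Identify $B$ with multiplication by $z$ on $M/L$, where $L=\langle z^{r_1}e_1,z^{r_2}e_2\rangle$, and lift $A$ to a module endomorphism $\mathbf A$ of $M$.

The map $\mathbf A$ preserves
$$L_0=\{v\mid z^bv\in L\}=\langle z^{r_1-b}e_1,z^{r_2-b}e_2\rangle.$$
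So $(\mathbf A,z)$ induces a commuting nilpotent pair on $M/L_0$, a space of dimension $d-2b$. By Theorem 3.1 this pair is a limit of commuting pairs $(A_k,B_k)$ with $B_k$ similar to $N_{d-2b}$.

Define linear maps $\pi_k:M\to M/L_0$ by $\pi_k(z^je_i)=B_k^j(e_i+L_0)$. They converge to the quotient map. Hence they are eventually onto, and their kernels $L_k$ converge to $L_0$. For the same reason we can choose module endomorphisms $\mathbf A_k\to\mathbf A$ with $\pi_k\mathbf A_ke_i=A_k\pi_ke_i$ for $i=1,2$. Then $\pi_k\mathbf A_k=A_k\pi_k$, so $\mathbf A_k$ preserves $L_k$ and $z^bL_k$.

Since $M/L_k$ is cyclic, we have $L_k=\langle z^{d-2b}e_1',e_2'\rangle$ in a suitable basis of $M$. Thus $z$ has type $(d-b,b)$ on $M/z^bL_k$. The subspaces $z^bL_k$ have the same dimension as $z^bL_0=L$, and so converge to it. Identifying the quotients with a fixed complement of $L$, we see that the pairs induced by $(\mathbf A_k,z)$ converge to $(A,B)$. □

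PROOF OF THEOREM 3.2. It suffices to prove $\mathscr Z_P\subset\Lambda_{P'}$ when $P'$ arises from $P$ by one move. Renumber the parts so that the move affects $p_1\ge p_2$.

Lift a given point of $\mathscr Z_P$ to $\tilde\Lambda_P$, and let $C$ be a component of $\tilde\Lambda_P\cap\{\xi_1=\xi_2\}$ through it. Then $\dim C\ge d^2-1$, while by (3.3) the nonempty fibre of $\xi|_C$ over $0$ has dimension at most $d^2-\ell$. By the fibre dimension theorem, $\xi(C)$ is dense in the hyperplane $\xi_1=\xi_2$. Hence the points at which $\xi_2,\dots,\xi_\ell$ are distinct are dense in $C$.

At such a point, continuity of Riesz projections shows that the pair is a direct sum of members of $\Lambda_{(p_1,p_2)},\Lambda_{(p_3)},\dots,\Lambda_{(p_\ell)}$. On the first summand $A-\xi_1I$ is nilpotent, so by Lemma 3.4 that summand lies in $\Lambda_{(p_1+1,p_2-1)}$. The whole pair therefore lies in $\Lambda_{P'}$, which is closed. □

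Let $\mathscr W$ be the closure of the set of pairs $(N,N^2q(N))$, with $N$ similar to $N_d$.

**COROLLARY 3.5.** *A commuting nilpotent pair $(A,B)$ lies in $\mathscr W$ if and only if $B^m=0$.*

PROOF. Let $d\ge2$ and $P=(m,d-m)$. By Theorem 3.2 the pairs with $B^m=0$ form $\mathscr Z_P$. Every $R<P$ has at least three parts, so by (3.3) this variety is irreducible of dimension $d^2-2$. It contains $\mathscr W$, whose dimension is $(d^2-d)+(d-2)$. □

Now fix a commuting nilpotent pair $(A,B)$. Put $\mathscr A=\mathbb C[A,B]$, $\mathfrak m=(A,B)$ and $\mathscr G_j=\mathfrak m^j/\mathfrak m^{j+1}$. Passing to the limit in Theorem 3.1 gives two facts: $\dim\mathscr A\le d$, and $(B-\theta^*A)^m=0$ for some $\theta^*\in\mathbb C\cup\{\infty\}$.

If $\dim\mathscr G_j\le1$ with $j\ge1$, then $\mathscr G_j$ is spanned by a power $l^j$ of a linear form in $A$ and $B$. Hence $\mathscr G_{j+1}=l\mathscr G_j$ also has dimension at most one. It follows that $\dim\mathscr G_m\le1$, since otherwise $\dim\mathscr A\ge2m+1$.

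Suppose $\dim\mathscr G_{j-1}=\dim\mathscr G_j=1$. Multiplication by $aA+bB$ from $\mathscr G_{j-1}$ to $\mathscr G_j$ then defines a nonzero linear functional $\omega(a,b)$. A product of $j$ linear forms vanishes in $\mathscr G_j$ once any factor lies in $\ker\omega$. So, for a fixed generator $e$ of $\mathscr G_j$,
$$\prod_{i=1}^j(a_iA+b_iB)=\prod_{i=1}^j\omega(a_i,b_i)\,e\quad\text{in }\mathscr G_j.\tag{3.6}$$

**LEMMA 3.7.** *If $\prod_{i=1}^m(B-\theta_iA)=0$ with every $\theta_i\in D_\kappa$, then $(B-\theta A)^m=0$ for some $\theta\in D_\kappa$.*

PROOF. The case $\kappa=0$ is trivial. Replacing $A$ by $A+B$ turns $D_\infty$ into $D_1$, so assume $0<\kappa<\infty$.

If $\mathscr G_{m+1}\ne0$, then (3.6) holds with $j=m+1$. Every vanishing product of $m$ linear forms then has a factor in the line $\ker\omega$. Hence $\theta^*$ is one of the $\theta_i$.

Otherwise $\mathfrak m^{m+1}=0$ and $\dim\mathfrak m^m\le1$, so the product may be regarded as a scalar, symmetric, multiaffine function $\Phi(\theta_1,\dots,\theta_m)$. The Grace–Walsh–Szegő theorem states that if the arguments of such a function lie in a closed disc, then $\Phi(\theta_1,\dots,\theta_m)=\Phi(\theta,\dots,\theta)$ for some $\theta$ in that disc (Rahman and Schmeisser 2002, §3.4). □

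## 4. The convex case.

Henceforth $F=h\circ\operatorname{Re}\lambda$. We use three standard consequences of symmetry and convexity. Averaging some coordinates of a vector does not increase $h$. The set $\partial h(y)$ is invariant under permutations fixing $y$. Each $\gamma\in\partial h(y)$ satisfies $(\gamma_i-\gamma_j)(y_i-y_j)\ge0$. We fix some $\gamma^0\in\partial h(x)$ that is constant on each tie.

A nonzero $\theta$ lies in $D_\kappa$ exactly when $\operatorname{Re}(1/\theta)\ge1/\kappa$. For finite $\kappa$, membership is also equivalent to
$$\operatorname{Re}(\theta\delta^2)\le\kappa(\operatorname{Re}\delta)^2\quad\text{for all }\delta\in\mathbb C.\tag{4.1}$$

**LEMMA 4.2.** *Let $Y$ have eigenvalues $\nu$ near $\lambda$, put $y=\operatorname{Re}\nu$, and let $q(Y)\in\hat\partial F(Y)$ with $q\in\mathbb F[t]$. Then $\gamma=(q(\nu_i))$ lies in $\partial h(y)$. Suppose further that $\kappa=\infty$ or that (1.4) holds near $y$. Then $D_\kappa$ contains*

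(a) *$(\gamma_i-\gamma_j)/(\nu_i-\nu_j)$, whenever $i,j\in T$ and $\nu_i\ne\nu_j$;*

(b) *$q'(\nu_i)$, whenever $i\in T$ and $\nu_i$ is not semisimple.*

PROOF. Add small multiples of the spectral projections to $Y$. Imaginary multiples show that $\gamma$ is real. (At a real eigenvalue of a real matrix this is automatic.) Real multiples give the subgradient inequality for $h$ along vectors that are constant on each group of equal eigenvalues, conjugates being grouped together if $\mathbb F=\mathbb R$. Averaging over these groups extends it to all vectors.

The quotient in (a) is either zero or has a reciprocal with real part $(y_i-y_j)/(\gamma_i-\gamma_j)\ge1/\kappa$.

For (b), split two copies of $\nu_i$, with indices $i$ and $j$, into $\nu_i\pm t\delta$. The gauge $\rho_Y$ is $O(t^2)$, so Theorem 1.1 gives
$$h\bigl(y+t(\operatorname{Re}\delta)(e^i-e^j)\bigr)-h(y)\ge t^2\operatorname{Re}(q'(\nu_i)\delta^2)+o(t^2),$$
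where $e^i$ and $e^j$ are unit vectors. Imaginary $\delta$ settles the case $\kappa=\infty$. Otherwise integrating (1.4) bounds the left side by $\kappa t^2(\operatorname{Re}\delta)^2$, and we obtain (4.1).

If $\mathbb F=\mathbb R$ and $\nu_i$ is real, then $q'(\nu_i)$ is real, and real and imaginary $\delta$ suffice. If $\mathbb F=\mathbb R$ and $\nu_i$ is not real, the conjugate splitting doubles both bounds. □

**LEMMA 4.3.** *Let $Y$ have eigenvalues $\nu$, put $y=\operatorname{Re}\nu$, and let $q\in\mathbb F[t]$ satisfy $\gamma=(q(\nu_i))\in\partial h(y)$. For each distinct eigenvalue of $Y$, let $J$ be its index set and $\theta_J$ the value of $q'$ there. Suppose each $J$ satisfies one of the following.*

(a) *The matrix $q(Y)$ is scalar on the root space.*

(b) *$\operatorname{Re}\theta_J>0$, and some member of $\partial h(y)$ is nonconstant on $J$.*

(c) *$\theta_J\in\operatorname{int}D_{\kappa_J}$, for a finite $\kappa_J$ with which the reverse of (1.4) holds on $J$ near $y$.*

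*Then $q(Y)\in\hat\partial F(Y)$.*

PROOF. We may take $\mathbb F=\mathbb C$. In case (a) we may assume, by interpolation, that $q$ is constant to order $n$ at the eigenvalue. Let $Q'=q$.

Consider $Y'$ at a small distance $r$ from $Y$. Write its eigenvalues as $\nu+\delta+\zeta$, where $\delta$ is constant on each $J$ and $\zeta$ sums to zero on each $J$. Then $\delta=O(r)$ and $\zeta=O(r^{1/n})$. Put $v=\operatorname{Re}\delta$ and $u=\operatorname{Re}\zeta$.

In cases (b) and (c), inequality (4.1) holds strictly at nonzero arguments for $\theta_J$ and some finite $\kappa'_J$. In case (c) we can take $\kappa_J'<\kappa_J$. The slack absorbs the cubic terms in the Taylor expansion of $Q$, so
$$\operatorname{Re}\operatorname{tr}\bigl(Q(Y')-Q(Y)\bigr)\le\gamma^Tv+\tfrac12\sum_{\text{(b),(c)}}\kappa_J'\|u_J\|^2+o(r).\tag{4.4}$$

Let $\Delta=h(y+v+u)-h(y)-\gamma^Tv$. For any $\beta\in\mathbb R^n$ we have
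$$\beta^Tu=\sum_J|J|^{-1}\sum_{i<j\text{ in }J}(\beta_i-\beta_j)(u_i-u_j).$$
Apply this to $\beta\in\partial h(y+v+tu)$ and integrate over $0\le t\le1$. Since $h(y+v)\ge h(y)+\gamma^Tv$, we obtain
$$\Delta\ge\tfrac12\sum_{\text{(c)}}\kappa_J\|u_J\|^2.$$

Next, for $J$ as in (b), take $\beta\in\partial h(y)$ nonconstant on $J$. Permute it within every group so that it is ordered like $u$. The same identity bounds $\beta^Tu$ below by a fixed positive multiple of $\|u_J\|$. The subgradient inequality, averaged over these $J$, gives constants $K,K'>0$ with
$$\Delta\ge K'\sum_{\text{(b)}}\|u_J\|-Kr.$$

Combine the two bounds with weights $1-\epsilon$ and $\epsilon$. For each small $\epsilon>0$ and all sufficiently small $r$, this gives $\Delta\ge\frac12\sum\kappa_J'\|u_J\|^2-\epsilon Kr$. Comparison with (4.4) completes the proof. □

PROOF OF THEOREM 1.5. *Necessity.* Let $Z_k=q_k(Y_k)\in\hat\partial F(Y_k)$ with $(Y_k,Z_k)\to(X,Z)$. Then $ZX=XZ$. Using Schur forms and passing to a subsequence, we can order the eigenvalues so that $\nu^k\to\lambda$ and $(q_k(\nu_i^k))\to\gamma(Z)$. Lemma 4.2 now gives (i).

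Suppose $\mu$ belongs to a flat tie. Then $F$ is unchanged by small traceless perturbations of $Y_k$ on the spectral subspace for the eigenvalues near $\mu$. So $Z_k$ is scalar there, and $Z$ is scalar on the root space of $\mu$.

Now fix any joint root space $V$, with index set $J$ of size $d\ge2$. Let $V_k$ be the sum of the root spaces of $Y_k$ for the $\nu_i^k$ with $i\in J$. Then $V_k\to V$, as we see from the Riesz projections of $Y_k+\alpha Z_k$ for a generic fixed $\alpha$.

Split $J$ into $m=\lceil d/2\rceil$ parts, all pairs except for at most one singleton. To a part containing $i$ attach the polynomial
$$q_k(t)-q_k(\nu_i^k)-\theta\,(t-\nu_i^k).$$
Here $\theta=0$ for a singleton, or for two copies of a semisimple eigenvalue. Otherwise $\theta$ is the divided difference of $q_k$ at the pair. The product of these $m$ polynomials vanishes at every $\nu_i^k$ with $i\in J$, and does so to full multiplicity at those that are not semisimple. It therefore annihilates $Y_k$ on $V_k$.

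Divide each factor by $1+|\theta|$ and pass to the limit along a subsequence. By Lemma 4.2 we obtain $\prod_{i=1}^m(B-\theta_iA)=0$ with all $\theta_i\in D_{\kappa_T}$. Lemma 3.7 gives (ii).

For horizon subgradients, apply this argument to $t_kZ_k$. The eigenvalues tend to zero because $\partial h$ is locally bounded, and each $\theta$ is multiplied by $t_k$.

*Sufficiency.* Consider a joint root space with $d\ge2$ whose tie is not flat. We claim that $(A,B)$ is a limit of pairs
$$(N,\ \theta N+N^2q(N)),\qquad N\text{ similar to }N_d,\quad\theta\in\operatorname{int}D_{\kappa_T}.\tag{4.5}$$
If the number $\theta$ in (ii) is finite, apply Corollary 3.5 to $(A,B-\theta A)$ and then move $\theta$ into the interior. If it is infinite, apply the corollary to $(B,A)$. This makes $(A,B)$ a limit of pairs $(\epsilon N+N^2q(N),N)$ with $\epsilon>0$, and these have the form (4.5) with $\theta=1/\epsilon$. At a nonderogatory real eigenvalue of a real matrix, $B$ is a real polynomial in $A$, whose linear coefficient must equal $\theta$. So the approximation can be taken real.

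Replace each such pair $(A,B)$ by (4.5). Where several joint root spaces share the eigenvalue $\mu$, add distinct small imaginary numbers to $\mu$ on them. We obtain $(Y,Z')$ arbitrarily near $(X,Z)$, with $\operatorname{Re}\lambda(Y)=x$. By Hermite interpolation $Z'$ is a polynomial in $Y$. By admissibility Lemma 4.3 applies, so $Z'\in\hat\partial F(Y)$. Hence $Z\in\partial F(X)$.

In the horizon case use the same approximation, keeping $\theta=0$ if $\kappa_T<\infty$. On these root spaces let
$$Z'=\gamma_i^0I+\theta_0N+t^{-1}\bigl(\theta N+N^2q(N)\bigr),$$
with a small fixed $\theta_0>0$, and on the others let $Z'=\gamma^0_iI$. Lemma 4.3 applies for every $t>0$. Multiply by $t$ and let $t\downarrow0$. □

EXAMPLES. For the sum of the $k$ largest real parts, a tie occupying both the $k$th and the $(k+1)$st largest positions is sharp, and the others are flat. For $h=\frac12\|\cdot\|^2$ every tie is round with curvature one, so over $\mathbb C$
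$$\partial F(0)=\{Z\mid Z^{\lceil n/2\rceil}=0\},$$
although $F$ is a quadratic form on the Hermitian matrices.

Functions of the moduli are covered too. Let $X$ be complex and invertible, and let $L$ be a logarithm of $X$ that is a polynomial in $X$. The exponential is a local diffeomorphism at $L$, and subgradients of spectral functions at $X$ commute with $X$. Hence $Z\in\partial(h\circ\log|\lambda|)(X)$ if and only if $XZ\in\partial F(L)$.

## 5. The Clarke generalized gradient.

Corollary 3.5 is not available over $\mathbb R$, but to compute a convex hull a spanning family of limits will suffice. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The borderline case in the definition of dominance comes from the $2m$-dimensional algebra
$$\mathscr C_m=\mathbb K[\xi,\eta]/(\xi\eta,\ \xi^m+\eta^m),\qquad m\ge2.$$

**LEMMA 5.1.** *Let $A=a(\xi)+b(\eta)\in\mathscr C_m$, where $a(0)=b(0)=0$, $a'(0)\ne0$ and $A^m\ne0$. Then multiplication by $A$ is similar to $N_{m+1}\oplus b(N_{m-1})$. In particular it has no dominant block.*

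PROOF. Since $A^{m+1}=0$, the subspace $\mathbb K[A]$ is cyclic of maximal dimension $m+1$, and so has an invariant complement. It maps onto $\mathscr C_m/(\eta)$ and meets $(\eta)$ in $(\eta^m)$. Hence the quotient by it is isomorphic to $(\eta)/(\eta^m)$, on which $A$ acts as $b(N_{m-1})$. The block sizes of that matrix differ by at most one. □

**LEMMA 5.2.** *Let $A$ and $B$ be commuting nilpotent $d\times d$ matrices with $B^m=0$, where $m=\lceil d/2\rceil$. If $A$ has a dominant block of size $p$, then $BA^{p-2}=0$.*

PROOF. We work over $\mathbb C$, in the notation of §3. Since $p>m$ we have $A^m\neq0$, so $\dim\mathscr G_m=1$.

Suppose first that $\dim\mathscr G_{j-1}=\dim\mathscr G_j=1$ for $j=m$ or $j=m+1$. In (3.6) we then have $\omega(0,1)=0\ne\omega(1,0)$. So $A^j\ne0$, whence $j\le p-1$, and every monomial of degree $i\ge j$ involving $B$ vanishes in $\mathscr G_i$. As $A^p=0$, this gives $\mathscr G_p=0$ and $BA^{p-2}\in\mathfrak m^p=0$.

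Otherwise $m\ge2$, $\mathfrak m^{m+1}=0$ and $\dim\mathscr G_j\ge2$ for $0<j<m$. Since $\dim\mathscr A\le d$, these dimensions equal two and $d=2m$. Also $p=m+1$. Write $A^{m-j}B^j=\beta_jA^m$, and suppose for a contradiction that $\beta_1\ne0$.

For $0<j<m$, the Hankel matrix $(\beta_{a+b})$ with $0\le a\le j$ and $0\le b\le m-j$ cannot have rank one. That would force $\beta_m=\beta_1^m$, whereas $\beta_m=0$. Hence all the pairings $\mathscr G_j\times\mathscr G_{m-j}\to\mathscr G_m$ are nondegenerate, and $A^m$ is a multiple of every nonzero element of $\mathscr A$. If $A^mv\ne0$, the map $C\mapsto Cv$ therefore identifies the module $\mathscr A$ with $\mathbb C^d$.

Dominance forces $m\ge3$ and at least three blocks, so $\dim\mathscr A/(A)\ge3$. Since $\dim\mathscr G_2=2$, the pair satisfies a polynomial relation whose lowest-order part is quadratic, and this part can have no term in $B^2$. It is therefore $A(aA+bB)$, where $b\ne0$ because $A^m\notin\mathfrak m^{m+1}$.

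As a formal power series the relation splits into two factors with these linear parts. So $\mathscr A$ has generators $\xi\equiv A\pmod{\mathfrak m^2}$ and $\eta$ with $\xi\eta=0$. Nondegeneracy gives $\eta^m\ne0$, and after rescaling $\eta$ we have $\mathscr A=\mathscr C_m$. This contradicts Lemma 5.1. □

Define $\mathscr W$ over $\mathbb K$ as before. Let $\mathscr V$ be the closure of the set of pairs similar over $\mathbb K$ to $(N\oplus S,\ N^2q(N)\oplus0)$. Here $N$ is a nilpotent Jordan block, and $S$, which may be absent, has simple eigenvalues on the imaginary axis.

**LEMMA 5.3.** *Let $A$ be a nilpotent Jordan matrix of order $d\ge3$. The span of $\{B\mid(A,B)\in\mathscr V\}$ contains every matrix that commutes with $A$, has zero averaged diagonal, and has zero slope on the dominant block if there is one.*

PROOF. By (2.1), a nilpotent matrix $A_2$ is a limit of matrices with simple eigenvalues on the imaginary axis. Hence $(A_1,B_1)\in\mathscr W$ implies $(A_1\oplus A_2,B_1\oplus0)\in\mathscr V$. For the same reason, $A_2$ is a limit of matrices similar to $N_p\oplus S$ whenever its order minus $p$ is even and nonnegative. We now produce enough matrices $B$ in five steps.

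(1) The first observation gives $N_p^j$, with $j\ge2$, on any one diagonal block.

(2) Take two blocks, in either order, with sizes $p,p'$ and $\max(p,p')\ge2$. Join them by a superdiagonal entry $r\ne0$, obtaining a nonderogatory nilpotent matrix $N$. For $\max(p,p')\le j<p+p'$, the matrices $r^{-1}N^j$ do not depend on $r$. They form a basis of the corresponding off-diagonal block of the commutant. Let $r\to0$.

(3) Let $k\ge2$ and $e\in\{2k-1,2k\}$. On a basis $v_0,\dots,v_{e-1}$, with $v_j=0$ for $j\ge e$, define commuting matrices by
$$Bv_j=v_{j+2},\qquad A_\epsilon v_{2i}=v_{2i+1},\qquad A_\epsilon v_{2i+1}=\epsilon v_{2i+2}+v_{2i+3}.$$
For $\epsilon\ne0$ the vector $v_0$ is cyclic for $A_\epsilon$, and $Bv_0$ lies in the range of $A_\epsilon^2$. Hence $(A_0,B)\in\mathscr W$.

The set $\mathscr W$ is preserved by similarities, by scaling the second matrix, and by adding a positive power of the second matrix to the first. Rescaling the odd basis vectors and passing to the limit gives $(0_k\oplus N_{e-k},\ N_k\oplus N_{e-k})\in\mathscr W$. Multiply the second matrix by $t$, rescale the first summand, and let $t\to0$. We find that $\mathscr W$ contains
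$$(0_k\oplus N_{e-k},\ N_k\oplus0),\qquad\text{and hence}\qquad(N_k\oplus N_{e-k},\ N_k\oplus0).$$
Both parities of $e-k$ are available, so in $\mathscr V$ we may replace $N_{e-k}$ by any nilpotent matrix of order at least $k-1$. The first pair, with $k=2$, supplies the off-diagonal entries between blocks of size one. The second supplies $N_k$ on any block of size $k\le m=\lceil d/2\rceil$.

(4) For two blocks $a,b$ of equal size, let $E_{ab}$ and $E_{ba}$ be the identity maps between them. Conjugating $E_{ab}$ by $I+E_{ba}$ gives $E_{ab}-E_{ba}+E_{bb}-E_{aa}$. So $E_{bb}-E_{aa}$ lies in the span.

(5) We now have every commuting matrix with zero averaged diagonal and zero slope on any block longer than $m$. There is at most one such block. If it is not dominant, then $d=2m$, $p_1=m+1$, and the other $k=\ell-1$ block sizes differ by at most one.

The pair $(A_0,B)$ of step (3), with $e=2m$, is cyclic and satisfies $A_0^2=A_0B$ and $B^m=0$. It is therefore $(\xi,\xi+\eta)$ acting on $\mathscr C_m$. Put $A'=A_0+B^k=\xi+\xi^k+\eta^k$, so that $(A',B)\in\mathscr W$. For $k\ge2$, both $A'^m$ and $BA'^{m-1}$ equal $\xi^m$. For $k=1$ they equal $(2^m-1)\xi^m$ and $(2^{m-1}-1)\xi^m$. So $A'$ is similar to $A$ by Lemma 5.1, and the nilpotent matrix $B$ has nonzero slope on the long block. This supplies the missing direction. □

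PROOF OF THEOREM 1.6. The conditions of the theorem define a closed convex set $\mathscr K$. Let $Z\in\partial F(X)$. For the blocks of a given eigenvalue and size $p$, the constant coefficients of the corresponding blocks of $Z$ form a square matrix. The eigenvalues of these matrices, each repeated $p$ times, make up $\gamma(Z)$. Hence $\operatorname{avg}Z$ arises from $\gamma(Z)$ by averaging within ties, and lies in $\partial h(x)$. Condition (i) follows from Theorem 1.5, since members of $\partial h(x)$ are constant on ties of finite curvature.

Suppose $\mu$ has a dominant block of size $p$, and let $A=X-\mu I$ on its root space. The range of $A^{p-2}$ is two-dimensional, and on it $Z=zI+\theta_1A$, where $\theta_1$ is the slope. So this range lies in one joint root space. Take $\theta\in D_{\kappa_T}$ for that space from Theorem 1.5. It is finite, because $A^{p-1}\ne0$ there. Lemma 5.2, applied to $B-\theta A$ extended by zero to the root space of $\mu$, gives $\theta_1=\theta$.

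Thus $\partial F(X)\subset\mathscr K$. The same argument shows $\mathscr K+\partial^\infty F(X)\subset\mathscr K$, and so $\bar\partial F(X)\subset\mathscr K$.

For the converse, let $\mathscr L$ consist of the matrices that commute with $X$, have zero averaged diagonal, vanish on the root spaces in (i), and have zero slope on dominant blocks. We claim that $\mathscr L\subset\operatorname{conv}\partial^\infty F(X)$.

Let $\Gamma$ act as $\gamma_i^0I$ on the root space of each $\lambda_i$. Take a multiple eigenvalue $\mu$ whose tie is not flat, and put $\mathbb K=\mathbb F(\mu)$. Suppose $(A,B)\in\mathscr V$, and let $(A',B')$ be a nearby pair of the form defining $\mathscr V$. Let $N'$ be the nilpotent part of $A'$, and let $Y$ be $X$ with $A$ replaced by $A'$. For a small fixed $\theta_0>0$ and all $t>0$, Lemma 4.3 gives
$$\Gamma+\theta_0N'+t^{-1}B'\in\hat\partial F(Y).$$
Hence $B$ is a horizon subgradient at $X$, and so are its multiples by $\mathbb K$. Lemma 5.3 now handles $d\ge3$.

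For $d=2$ the only nontrivial case is $A=0$ with $\kappa_T=\infty$. For any nilpotent $B$, Lemma 4.3 gives $\Gamma+t^{-1}B\in\hat\partial F(X+tB)$. Such matrices $B$ span the traceless matrices, and the claim follows.

Let $Z\in\mathscr K$ and $\gamma=\operatorname{avg}Z$. Modulo $\mathscr L$, and in the Jordan basis, we have
$$Z=\operatorname{Diag}\gamma+\sum_\mu\theta_\mu A_\mu,\qquad\theta_\mu\in D_{\kapp_T}.$$
Here $A_\mu$ is the nilpotent part of $X$ at $\mu$, and the sum runs over the eigenvalues with a dominant block whose ties are not flat. By closedness we may assume each $\theta_\mu$ is interior. The terms with $\kappa_T=\infty$ sum to a horizon subgradient, by Lemma 4.3 applied at $X$, so we may discard them.

Let $U$ be the space of vectors that are constant on each Jordan block and on each tie of finite curvature. When $\mathbb F=\mathbb R$, we also require equal values on conjugate blocks. Both $x$ and $\gamma$ lie in $U$. For almost every $y\in U$, the restriction $h|_U$ has a gradient $\gamma^y\in U$, and $y$ satisfies no coordinate equalities beyond those defining $U$. By averaging, $\gamma^y\in\partial h(y)$.

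For such $y$ near $x$, the matrix $\operatorname{Diag}\gamma^y+\sum\theta_\mu A_\mu$ is a polynomial in $Y=X+\operatorname{Diag}(y-x)$. The ties in this sum are round, so the matrix lies in $\hat\partial F(Y)$ by Lemma 4.3. Finally, a subgradient of a finite convex function is a convex combination of limits of gradients taken outside any given null set (Clarke 1983, Theorem 2.5.1). Applying this to $\gamma\in\partial(h|_U)(x)$ shows that $Z\in\bar\partial F(X)$. □

EXAMPLE. Let $F$ be the spectral abscissa on $\mathbb R^{2\times2}$, with $X=0$ and $Z=\operatorname{Diag}(\frac13,\frac23)$. The conditions of Theorem 1.5 hold, and $Z\in\bar\partial F(0)$ by Theorem 1.6.

Suppose some $q(Y)\in\hat\partial F(Y)$ were close to $Z$. Its eigenvalues would be real, positive and distinct. The real matrix $Y$, which commutes with it, would then have real eigenvalues, and by Lemma 4.2 both would attain the maximum. They would be equal, and so would those of $q(Y)$, a contradiction. Hence $Z\notin\partial F(0)$, although $Z$ is a limiting subgradient of the spectral abscissa on $\mathbb C^{2\times2}$.
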